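# Confidence limits for unequal probability sampling under negative dependence: a sharp alternative to the normal approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Confidence intervals based on inverse probability weighting (IPW) rely on a normal approximation. That approximation can fail when some inclusion probabilities are tiny, or when the selections are dependent. We construct a lower confidence limit for a population total from integrals of a biased-sample likelihood. Its coverage is guaranteed for every nonnegative population, every sample size and every negatively associated design, and more generally for every negatively related design. It uses only first-order inclusion probabilities and has no tuning parameter. Up to a remainder controlled by the largest observed weighted value, it equals the IPW Wald limit with the normal tail probability replaced by $\varphi(z)/\{\varphi(z)+z\Phi(z)\}$. Thus 1.96 becomes 2.03, whereas convex comparison and exponential inequalities give 2.34 and 2.72. We prove that this critical value cannot be lowered for negatively related designs. We also treat two-sided intervals, multistage sampling and missing data.

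## 1 Introduction

The IPW estimator of Horvitz and Thompson (1952) is unbiased under any sampling plan with positive inclusion probabilities. Attaching a trustworthy interval to it is harder, because a few small probabilities may dominate its error and the selections may be dependent.

Liu and Fan (2021) addressed the first difficulty by empirical likelihood weighting (ELW). For the second, they appealed to negative association (NA). This property holds for Poisson, rejective, Sampford, Pareto and pivotal sampling (Brändén and Jonasson, 2012), and for the procedures of Chao and Tillé (Chauvet and Gerber, 2020). Their intervals for these designs are asymptotic. They noted that no valid resampling alternative was known, and left likelihood-based intervals for future work. This leads to the following problem.

**Problem A.** A sample is drawn by an NA design whose inclusion probabilities are known but may be arbitrarily small. Find confidence limits for the total that are valid for every population and sample size, and that are nearly as tight as the IPW Wald limits when no observation dominates.

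Three approaches are available in the literature: normal approximation, probability inequalities, and exact methods for independent data.

Central limit theorems are known for rejective sampling (Hájek, 1964), pivotal sampling (Chauvet, 2015) and strongly Rayleigh designs (Michelen and Sahasrabudhe, 2019; arXiv:2612.29917, Theorem A.9). They do not cover heavy-tailed weights, for which the limit need not be normal even under independence (Ma and Wang, 2020). Asymptotic normality is not determined by low-order inclusion probabilities (Chen, 2026), and it does not follow from NA (Remark 2 below).

Exponential inequalities hold in finite samples (Bertail and Clémençon, 2019; Chauvet and Gerber, 2020), and so does convex comparison with independent sampling (Shao, 2000). Even with a known variance and negligible weights, they lengthen a 95% interval by about 39% and 19%, respectively.

For independent data there are finite-sample intervals of asymptotically optimal length (Romano and Wolf, 2000) and betting intervals (Waudby-Smith and Ramdas, 2024). The exact likelihood ratio bound and the Dirichlet test studied by Gaffke (2005) have recently been validated (Ming et al., 2026; Vlassis and Thomas, 2026). These results do not cover general unequal probability designs without replacement.

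In this paper, we solve Problem A for outcomes with a known bound. The proposed lower limit has the following properties.

1. It is valid in finite samples, with no moment condition and no lower bound on the probabilities.
2. It needs no joint inclusion probabilities and no tuning parameter.
3. When no observation dominates, it lies about 3.5% further from the estimate than the Wald limit does, at one-sided level 0.025.
4. This loss is unavoidable over the class of designs for which we prove validity.

We build on the size-bias inequality of the Stein–Chen method (Barbour et al., 1992; Daly, 2016) and on integrated likelihood ratios (Robbins, 1970). The closest analytic precedent that we know is Viens (2009). He bounded the tail of a Wiener functional whose Malliavin–Stein kernel is at most one by $(1+z^{-2})\{1-\Phi(z)\}$. The new ingredient here is a scale estimate that *decreases* when a unit enters the sample. It allows us to studentize without losing the monotonicity that negative dependence requires.

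Section 2 presents the method and its properties. Section 3 extends it to other sampling schemes, and Section 4 discusses its limitations. Proofs are given in the supplementary material at the end.

## 2 Integrated likelihood limits

Let $y_1,\ldots,y_N\ge0$ have total $T$. Denote the sample by $S$, and put $D_i=I(i\in S)$ and $\pi_i=\mathrm{pr}(i\in S)$. We take $0<\pi_i<1$. Certainty units can be set aside, and units with $\pi_i=0$ only increase $T$, which does not harm a lower limit.

**Definition 1** (Barbour et al., 1992). A design is *negatively related* if $\mathrm{Cov}\{D_i,f(S\setminus i)\}\le0$ for every $i$ and every function $f$ that increases with respect to set inclusion.

Every NA design is negatively related. Write

$$
a_i=\frac{y_i}{\pi_i},\qquad b_i=a_i-y_i,\qquad
\hat T=\sum_{i\in S}a_i,\qquad v=\sum_{i\in S}a_ib_i,\qquad \delta=\max_{i\in S}a_i ,
$$

with $\delta=0$ for an empty sample. Here $\hat T$ is the IPW estimator. The statistic $v$ is unbiased for $\sigma^2=\sum_{i=1}^Ny_i^2(1-\pi_i)/\pi_i$, which is the finite-population form of the IPW variance used by Liu and Fan.

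With $\varphi$ and $\Phi$ the standard normal density and distribution function, define

$$
R(u)=\frac{\Phi(u)}{\varphi(u)}=\int_0^\infty e^{su-s^2/2}\,ds,\qquad H(z)=\frac1{1+zR(z)} .
$$

The function $H$ is known in queueing theory as the delay probability of Halfin and Whitt (1981). It decreases from 1 to 0 on $(0,\infty)$. Given $\alpha\in(0,1)$, let $z$ solve $H(z)=\alpha$, and put $\kappa=R(z)$.

### 2.1 The confidence limit

Let $t$ be a candidate value of $T$. For a set $A$ with $m(A)=t-\sum_{i\in A}y_i>0$, define

$$
q_i(s)=1+\frac{e^{sy_i}-1}{\pi_i},\qquad L_A(s)=e^{-st}\prod_{i\in A}q_i(s),\qquad s\ge0 .
$$

**Remark 1.** The derivative of $\log L_S$ is

$$
\sum_{i\in S}\frac{y_i}{\pi_i+\lambda_i(1-\pi_i)}-t,\qquad \lambda_i=1-e^{-sy_i}.
$$

When all $y_i=1$ and $t=N$, setting this to zero gives the equation that normalizes the ELW weights. Thus $L_S$ extends the biased-sample likelihood of Liu and Fan.

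We integrate this likelihood instead of maximizing it. Let

$$
I_k(A)=\int_0^\infty s^kL_A(s)\,ds,\qquad
d_k(A)=\frac{kI_{k-1}(A)}{I_k(A)},\qquad
\rho(A)=\max_{k\ge1}\frac{d_k(A)}{\sqrt{k+1}},
$$

where $k$ is an integer. Define

$$
G(A)=\min\Big\{I_0(A),\frac{\kappa}{\rho(A)}\Big\},\qquad
W(t)=1+\sum_{i\in S}b_iG(S\setminus i)-m(S)G(S). \tag{1}
$$

The proposed lower limit is

$$
\underline T=\inf\Big\{t>\sum_{i\in S}y_i:\ W(t)<1/\alpha\Big\}. \tag{2}
$$

Informally, when no weight dominates and $t<\hat T$, the scale $\rho(S)$ is close to $\sqrt v$. The statistic $W(t)$ then jumps from zero to about $1/\alpha$ as $(\hat T-t)/\sqrt v$ crosses $z$.

### 2.2 Practical implementation

We show below that $d_k(A)\le m(A)$. The maximum defining $\rho(A)$ is therefore attained with $k+1\le2\{m(A)/d_1(A)\}^2$, and each $W(t)$ needs only finitely many univariate integrals.

**Algorithm 1** (Lower confidence limit).

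*Input:* $\{(y_i,\pi_i):i\in S\}$ and $\alpha$. *Output:* $\underline T$.

- **Step 1.** Solve $H(z)=\alpha$ and set $\kappa=R(z)$.
- **Step 2.** For a candidate $t$, compute $G$ at $S$ and at each $S\setminus i$, and form $W(t)$.
- **Step 3.** Return the infimum in (2), which is at most $\hat T$.

### 2.3 Finite- and large-sample properties

**Theorem 1.** *Let $\alpha\in(0,1)$.*

*(a) For every negatively related design and every nonnegative population, $\mathrm{pr}(\underline T>T)\le\alpha$.*

*(b) There is a constant $C$, depending only on $\alpha$, such that for every sample*

$$
\big|\underline T-(\hat T-z\sqrt v)\big|\le C(\delta^{1/2}v^{1/4}+\delta).
$$

The two parts give a self-normalized inequality with no condition on the population beyond nonnegativity:

$$
\mathrm{pr}\big\{\hat T-T>z\sqrt v+C(\delta^{1/2}v^{1/4}+\delta)\big\}\le H(z). \tag{3}
$$

The remainder involves only observed values. Moreover, $H(z)/\{1-\Phi(z)\}\to1$ as $z\to\infty$.

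Table 1 compares the limiting critical values. The last two columns are $\varphi\{\Phi^{-1}(1-\alpha)\}/\alpha$ and $\{2\log(1/\alpha)\}^{1/2}$.

**Table 1.** One-sided critical values.

| $\alpha$ | Normal | Theorem 1 | Convex comparison | Exponential bound |
|---|---|---|---|---|
| 0.05 | 1.64 | 1.74 | 2.06 | 2.45 |
| 0.025 | 1.96 | 2.03 | 2.34 | 2.72 |
| 0.005 | 2.58 | 2.61 | 2.89 | 3.26 |

The critical value of Theorem 1 cannot be reduced, even for binary outcomes, equal probabilities and a fixed sample size.

**Theorem 2.** *Let $N=2n$ and all $\pi_i=1/2$. Let $K$ be the number of sampled ones in a binary population. Suppose that $\mathrm{pr}\{\lambda_n(K)>T\}\le\alpha$ for every binary population and every negatively related design of fixed size $n$ with these inclusion probabilities. For each $z'\in(0,z)$ there is a $k_0$ such that, for every $k\ge k_0$ and all sufficiently large $n$,*

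$$
\lambda_n(k)\le 2k-z'\sqrt{2k}.
$$

*Also, the right side of (3) cannot be replaced by a smaller number, whatever the constant $C$.*

When $K=k$, we have $\hat T=v=2k$ and $\delta=2$. Theorem 1 then gives $\underline T=2k-z\sqrt{2k}+O(k^{1/4})$, so the two theorems match.

**Remark 2.** Negative association does not imply asymptotic normality. Select each unit independently with probability $1/2$, and restart whenever more than $N/2$ units are selected. This design is exchangeable with an ultra-log-concave size distribution, so it is NA (Pemantle, 2000, Theorem 2.7). With $y_i=\pi_i$, the estimator $\hat T$ is the sample size, whose limit is a reflected half-normal law.

Theorem 4 of Liu and Fan (2021) excludes such cases through its condition (2). However, that condition also excludes every fixed-size NA design in their setting. Their vectors satisfy $\|W_k\|\ge1/\pi_k\ge1$, and $\sum_{l\ne k}\mathrm{Cov}(D_k,D_l)=-\pi_k(1-\pi_k)$. The quantity required to vanish is therefore at most $-(1-n/N)$.

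### 2.4 Two-sided intervals

An upper limit needs a bound on the unobserved values. If the weighted values are bounded, the critical value is the same.

**Theorem 3.** *Suppose that the design is negatively related and $0\le a_i\le\bar a$ for all $i$. For all $z>0$ and $\varepsilon>0$,*

$$
\mathrm{pr}\big\{T-\hat T>z\sqrt v+(1+1.5\,z\varepsilon^{-1/2})\bar a\big\}\le H(z)+2\varepsilon .
$$

**Corollary 1.** *Consider a sequence of negatively related designs and nonnegative populations with $\sigma>0$. Suppose that, for every $\varepsilon>0$,*

$$
\sum_{i=1}^N a_i^2\pi_i(1-\pi_i)I(a_i>\varepsilon\sigma)=o(\sigma^2).
$$

*Then $\limsup\mathrm{pr}(|\hat T-T|>z\sqrt v)\le2H(z)$ for every $z>0$.*

Thus $\hat T\pm2.03\sqrt v$ has asymptotic coverage of at least 95%, and $\hat T\pm1.96\sqrt v$ of at least 94%, although no normal limit need exist.

When some probabilities are tiny, $\bar a$ is too large to be useful. For outcomes in $[0,1]$, we instead apply (2) to both $y$ and $1-y$.

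**Proposition 1.** *Suppose that the design is negatively related and $0\le y_i\le1$. The interval $[\underline T(y),\,N-\underline T(1-y)]$ covers $T$ with probability at least $1-2\alpha$. For all $u,\beta\in(0,1)$, with probability at least $1-\beta$ its length is at most*

$$
\frac{C'}{\beta}\Big[\#\{i:\pi_i<u\}+\Big(\sum_{i:\pi_i\ge u}\pi_i^{-1}\Big)^{1/2}+u^{-1}\Big],
$$

*where $C'$ depends only on $\alpha$.*

Suppose, as in the heavy-tailed example of Liu and Fan, that $\#\{i:\pi_i<u\}$ is at most of order $Nu^{\gamma-1}$, with $1<\gamma<2$. Taking $u=N^{-1/\gamma}$ shows that the interval for the mean has length $O_p(N^{-(\gamma-1)/\gamma})$. The procedure does not need to know $\gamma$.

## 3 Extension to multistage sampling and missing data

Let $X=(X_1,\ldots,X_N)$ be nonnegative with $T=\sum_i\mathbb E(X_i)<\infty$. Let $X^{(i)}$ be $X$ with its $i$th coordinate set to zero.

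**Condition 1.** For every $i$ and every nonnegative increasing $f$,

$$
\mathbb E\{X_if(X^{(i)})\}\le\mathbb E(X_i)\,\mathbb E\{f(X^{(i)})\}.
$$

This holds for all NA variables, whose means may differ. It therefore covers sampling with replacement. It also covers missing data with a known propensity score, where $X_i=D_iY_i/\pi(Z_i)$.

For multistage sampling, take $X_i=D_i\hat y_i/\pi_i$. Here the $\hat y_i\ge0$ are unbiased estimators of the cluster totals, independent of each other and of a negatively related first stage. Condition 1 follows by averaging $f$ over the later stages and applying Definition 1.

**Theorem 4.** *Under Condition 1, define $\underline T$ by (1) and (2), with the substitutions $S=\{1,\ldots,N\}$, $a_i=b_i=X_i$, $y_i=0$ and $q_i(s)=1+sX_i$. Then both conclusions of Theorem 1, and hence (3), hold with*

$$
\hat T=\sum_iX_i,\qquad v=\sum_iX_i^2,\qquad \delta=\max_iX_i.
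$$

## 4 Discussion

Our benchmark is the IPW Wald limit with variance estimate $v$. We do not capture the further reduction in variance that stratification, a fixed sample size or the ELW normalization can bring. The limits are conservative when that reduction is large.

Theorem 2 establishes optimality over negatively related designs. We do not claim that its extremal designs are NA. For the NA subclass, Poisson sampling and Theorem 1 place the best critical value at $\alpha=0.025$ between 1.96 and 2.03. Its exact value remains open.

The constant $C$ is not needed to compute $\underline T$, and we have not optimized it. We have also not studied the length of the intervals numerically.

## Supplementary material

### S.1 Properties of the likelihood

A dot denotes differentiation in $s$. Direct calculation gives

$$
q_i(0)=1,\qquad q_i(s)\ge1+a_is,\qquad \frac{\dot q_i}{q_i}=y_i+\frac{b_i}{q_i}\le a_i . \tag{S1}
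$$

Thus $q_i$ is increasing and log-concave, so that $q_i(s+u)\le q_i(s)q_i(u)$.

Put $\ell_A=\log L_A$ and $x_A=\sum_{i\in A}a_i-t$. Then

$$
\dot\ell_A=\sum_{i\in A}\frac{b_i}{q_i}-m(A),\qquad
\dot L_A=\sum_{i\in A}b_iL_{A\setminus i}-m(A)L_A . \tag{S2}
$$

It follows that $\dot\ell_A(0)=x_A$ and $0\le-\ddot\ell_A\le\sum_{i\in A}a_ib_i$. For any positive $v\ge\sum_{i\in A}a_ib_i$, we therefore have

$$
x_A-vs\le\dot\ell_A(s)\le x_A-\Delta_A(s),\qquad
\Delta_A(s)=\sum_{i\in A}\frac{a_ib_is}{1+a_is}. \tag{S3}
$$

Let $E_k^A$ denote expectation under the density proportional to $s^kL_A(s)$ on $(0,\infty)$. This law increases stochastically when $k$ increases or $A$ is enlarged, because its density is multiplied by an increasing function. For $k\ge1$, integration by parts gives

$$
d_k=E_k^A(-\dot\ell_A),\qquad k=E_{k-1}^A(-s\dot\ell_A),\qquad E_{k-1}^A(s)=k/d_k . \tag{S4}
$$

In particular, $d_k\le d_{k+1}\le m(A)$.

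Call a positive set function $F$ *admissible* if, whenever $i\notin A$ and $m(A\cup i)>0$,

$$
1\le\frac{F(A\cup i)}{F(A)}\le\frac{I_0(A\cup i)}{I_0(A)} .
$$

Positive constants and $I_0$ are admissible. So are positive multiples and minima of admissible functions.

**Lemma 1.** *The functions $1/d_k$, and hence $1/\rho$ and $G$, are admissible.*

*Proof.* We have $d_k(A)/d_k(A\cup i)=E_k^A(q_i)/E_{k-1}^A(q_i)\ge1$ and $I_0(A\cup i)/I_0(A)=E_0^A(q_i)$. It remains to prove that $E_k^A(q_i)\le E_{k-1}^A(q_i)E_0^A(q_i)$.

Let $s$ and $u$ be independent, with the laws defining $E_{k-1}^A$ and $E_0^A$. Put $w(s,u)=L_A(s+u)/\{L_A(s)L_A(u)\}$. The identity $\int r^kf(r)\,dr=k\iint s^{k-1}f(s+u)\,ds\,du$ gives

$$
E_k^A(q_i)=\frac{\mathbb E\{q_i(s+u)w(s,u)\}}{\mathbb E\,w(s,u)} .
$$

Since $\ell_A$ is concave, $w$ decreases in each argument, whereas $q_i(s+u)$ increases. Chebyshev's covariance inequality, applied to one variable at a time, bounds the right side by $\mathbb E\,q_i(s+u)$. This is at most $\mathbb E\,q_i(s)\,\mathbb E\,q_i(u)$. ∎

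**Lemma 2.** *Let $m(A)>0$, $k\ge1$, and let $v$ be as in (S3). Unmarked quantities refer to $A$.*

*(a) For $i\in A$, $d_k(A\setminus i)\le d_k(A)+a_i$.*

*(b) $d_k^2+x_Ad_k\le(k+1)v$. In particular, $\rho\le\sqrt v$ if $x_A\ge0$.*

*(c) $\Delta_A\big(k/(\rho\sqrt{k+1})\big)\le x_A+\rho\sqrt{k+1}$.*

*(d) $I_0\ge R(x_A/\sqrt v)/\sqrt v$.*

*(e) If $L_A(s_0)=B>1$ for some $s_0$, then*

$$
\frac1{\sqrt2\,I_0\rho}\le\frac{\log B}{B-1}+\frac1B.
$$

*Proof.* (a) By (S1), $-\dot\ell_{A\setminus i}\le-\dot\ell_A+a_i$. Since $-\dot\ell_A$ is increasing, $E_k^{A\setminus i}(-\dot\ell_A)\le E_k^A(-\dot\ell_A)$. Now use (S4).

(b) By (S3) and (S4), $d_k\le v(k+1)/d_{k+1}-x_A\le v(k+1)/d_k-x_A$.

(c) The function $s\Delta_A(s)$ is convex. With $h=k/d_k$, Jensen's inequality, (S3) and (S4) give $k\ge h\{\Delta_A(h)-x_A\}$. Thus $\Delta_A(k/d_k)\le x_A+d_k$. Use $d_k\le\rho\sqrt{k+1}$ and the monotonicity of $\Delta_A$.

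(d) By (S3), $L_A(s)\ge\exp(sx_A-vs^2/2)$. Integrate over $s$.

(e) Put $J(u)=\int_u^\infty L_A$. Log-concavity implies that $J/L_A$ is decreasing. Hence

$$
I_1=\int_0^\infty J(u)\,du\le s_0I_0+\frac{J(s_0)^2}{B}\le s_0I_0+\frac{I_0^2}{B}.
$$

Log-concavity and $L_A(0)=1$ also give $I_0\ge\int_0^{s_0}B^{s/s_0}ds=s_0(B-1)/\log B$. Combine these bounds with $\rho\ge d_1/\sqrt2=I_0/(\sqrt2I_1)$. ∎

### S.2 Proof of Theorem 1(a)

**Lemma 3.** *Let $t>T$, and let $F\le I_0$ be admissible. Define*

$$
W_F=1+\sum_{i\in S}b_iF(S\setminus i)-m(S)F(S).
$$

*Then $W_F\ge0$. Under a negatively related design, $\mathbb E(W_F)\le1$.*

*Proof.* Since $t>T$, we have $m(A)>0$ for every $A$. Integrating (S2) yields

$$
\sum_{i\in S}b_iI_0(S\setminus i)-m(S)I_0(S)=-1.
$$

Admissibility gives $F(S\setminus i)\ge I_0(S\setminus i)F(S)/I_0(S)$. Therefore $W_F\ge1-F(S)/I_0(S)\ge0$.

Next, $a_i(D_i-\pi_i)$ equals $b_i$ when $i\in S$, and $-y_i$ otherwise. Consequently,

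$$
W_F=1+\sum_{i=1}^Na_i(D_i-\pi_i)F(S\setminus i)-(t-T)F(S).
$$

Since $F$ is increasing, each term of the sum has nonpositive expectation by Definition 1. ∎

Fix $t>T$. The event $\underline T>t$ implies $W(t)\ge1/\alpha$. By Lemmas 1 and 3 and Markov's inequality, its probability is at most $\alpha$. Let $t\downarrow T$. ∎

### S.3 Proof of Theorem 1(b)

Since $G$ is increasing,

$$
W(t)\le1+xG(S),\qquad x=\hat T-t. \tag{S5}
$$

Thus $\underline T\le\hat T$. If $v=0$, then $\underline T=\hat T=0$. Otherwise, rescale $y$ and $t$ so that $v=1$; this leaves $W$ unchanged.

Write $\rho=\rho(S)$, $\rho_i=\rho(S\setminus i)\ge\rho$ and $\Delta=\Delta_S$. Choose $C_1\ge2z+6$ so large that

$$
\frac{\log B}{B-1}+\frac1B\le\frac1{\sqrt2\,\kappa}\quad\text{for all }B\ge e^{C_1^2/2}.
$$

Put $C_2=2+4C_1$ and $C=C_2\max(2C_1,4/z,4z)$.

**Step 1: the scale estimate.** Suppose that $0\le x\le2C_1$ and $\delta\le1/4$. Lemma 2(b) gives $\rho\le1$. Since $\Delta(s)\ge s/(1+\delta s)$, Lemma 2(c) gives

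$$
1\le\big(x+\rho\sqrt{k+1}\big)\big(\rho\sqrt{k+1}/k+\delta\big).
$$

Taking $k=\lceil1/\delta\rceil$ and expanding, we obtain

$$
0\le1-\rho^2\le(1+x)(\delta+\sqrt{2\delta})\le C_2\sqrt\delta . \tag{S6}
$$

Steps 2 and 3 show that $W(t)\ge1+\kappa z=1/\alpha$ whenever $m(S)>0$ and

$$
x\ge z+C(\sqrt\delta+\delta). \tag{S7}
$$

This proves the required lower bound on $\underline T$.

**Step 2: the case $x\ge C_1(1+\delta)$.** For $A=S$ or $A=S\setminus i$, we have $x_A\ge C_1$, and (S3) gives $L_A(x_A)\ge e^{C_1^2/2}$. Lemma 2(e) gives $I_0(A)\rho(A)\ge\kappa$, so that $G(A)=\kappa/\rho(A)$. By Lemma 2(a), $\rho_i\le\rho+a_i$. Hence

$$
W(t)-1\ge\frac\kappa\rho\Big\{\sum_{i\in S}\frac{b_i\rho}{\rho+a_i}-m(S)\Big\}
=\frac\kappa\rho\{x-\Delta(1/\rho)\}.
$$

Lemma 2(c) with $k=8$ gives $\Delta(2/\rho)\le x+3\rho$. A termwise comparison gives

$$
\Delta(1/\rho)\le\frac{\rho+2\delta}{2(\rho+\delta)}\,\Delta(2/\rho).
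$$

Since $\rho\le1$, we conclude that

$$
W(t)-1\ge\kappa\Big\{\frac{x}{2(\rho+\delta)}-3\Big\}\ge\kappa(C_1/2-3)\ge\kappa z .
$$

**Step 3: the case $x<C_1(1+\delta)$.** Now (S7) forces $\sqrt\delta<C_1/C\le1/(2C_2)$. Thus (S6) applies, and $\rho\ge1-C_2\sqrt\delta\ge1/2$.

For $u\ge z$, we have $R'(u)=1+uR(u)\ge z\kappa$. For $A=S$ or $A=S\setminus i$, we have $x_A\ge z+C\sqrt\delta$. Lemma 2(d) therefore yields

$$
I_0(A)\rho(A)\ge\kappa(1+zC\sqrt\delta)(1-C_2\sqrt\delta)\ge\kappa .
$$

So again $G(A)=\kappa/\rho(A)$.

Let $k$ attain the maximum defining $\rho_i$. Lemma 2(b), applied to $S\setminus i$, gives $\rho_i^2+z\rho_i/\sqrt{k+1}\le1$. Together with (S6), this shows that $(k+1)^{-1/2}\le2C_2\sqrt\delta/z$. Lemma 2(a) then gives $\rho_i-\rho\le2C_2a_i\sqrt\delta/z$. Since $\rho_i\ge1/2$ and $\sum_{i\in S}a_ib_i=1$,

$$
W(t)-1=\frac\kappa\rho\Big\{x-\sum_{i\in S}b_i\frac{\rho_i-\rho}{\rho_i}\Big\}
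\ge\frac\kappa\rho\big(x-4C_2\sqrt\delta/z\big)\ge\kappa z .
$$

**Step 4: the upper bound on $\underline T$.** If $\sqrt\delta\ge1/(4C_2)$, then $\underline T\le\hat T\le\hat T-z+C\sqrt\delta$.

Otherwise, choose $t$ so that $x=z(1-2C_2\sqrt\delta)$. This value is allowed in (2), because $m(S)=\sum_{i\in S}b_i-x\ge1/\delta-z>0$. By (S5) and (S6), $W(t)\le1+\kappa x/\rho<1+\kappa z$. Thus $\underline T\le t\le\hat T-z+C\sqrt\delta$. ∎

### S.4 Proof of Theorem 2

For large $k$, put $M=\lfloor2k-z'\sqrt{2k}\rfloor$, so that $M/2<k\le M$. Take a population with $M$ ones and $2n-M$ zeros, where $n\ge M$. Draw $K$ from the distribution

$$
p_j=c\binom Mj\quad(0\le j<k),\qquad p_k=c\binom Mk\frac{k}{2k-M},
$$

where $c$ is a normalizing constant. This is a binomial analogue of the number of busy servers in Erlang's delay model. Given $K$, take independent simple random samples of $K$ ones and $n-K$ zeros.

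Telescoping gives $\sum_{j<k}(M-2j)\binom Mj=k\binom Mk$. Hence $\mathbb E(K)=M/2$, and every inclusion probability is $1/2$.

We now verify Definition 1. Fix a unit $i$. Let $Z_e$ be the number of other sampled units in its group, conditionally on $D_i=e$. The counts in the opposite group are then $n-1-Z_1$ and $n-Z_0$. It suffices to prove the stochastic inequalities

$$
Z_1\le_{\rm st}Z_0\le_{\rm st}Z_1+1. \tag{S8}
$$

Indeed, the quantile coupling satisfies both inequalities simultaneously. We can then choose nested uniform subsets in each group, so that $S\setminus i$ given $D_i=1$ is contained in $S\setminus i$ given $D_i=0$.

Conditioning on $D_i=1$ reweights the total count in the group by an increasing function. Conditioning on $D_i=0$ reweights it by a decreasing function. This proves the second inequality in (S8).

For the first inequality, suppose that $y_i=1$. Then

$$
\mathrm{pr}(Z_1=j)=\frac{2(j+1)p_{j+1}}M,\qquad \mathrm{pr}(Z_0=j)=\frac{2(M-j)p_j}M .
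$$

These agree for $j\le k-2$, so $Z_1$ has the law of $\min(Z_0,k-1)$.

If $y_i=0$, we need

$$
\mathrm{pr}(K\le j-1\mid D_i=1)\le\mathrm{pr}(K\le j\mid D_i=0)\qquad(0\le j<k).
$$

As $n\to\infty$ with $k$ fixed, both conditional laws of $K$ converge to $p$. Since each $p_j>0$, these inequalities hold for all large $n$.

Finally, $(2k-M)/\sqrt M\to z'$ as $k\to\infty$. The de Moivre–Laplace theorem gives

$$
p_k\longrightarrow\frac{\varphi(z')/z'}{\Phi(z')+\varphi(z')/z'}=H(z')>\alpha .
$$

For large $k$, validity therefore requires $\lambda_n(k)\le M$, which is the first assertion.

The construction works for any $z'>0$. If $z'>z$ and $k$ is large, then $\{K=k\}$ is contained in the event in (3). Letting $k\to\infty$ and then $z'\downarrow z$ proves the second assertion. ∎

### S.5 Proofs for Section 2.4

Indicators of distinct units have nonpositive covariances. Hence, for $c_i\ge0$,

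$$
\mathrm{Var}\Big(\sum_ic_iD_i\Big)\le\sum_ic_i^2\pi_i(1-\pi_i). \tag{S9}
$$

*Proof of Theorem 3.* We may assume that $\sigma>0$. For a constant $\tau>0$, take $F=\min\{I_0,R(z)/\tau\}$ in Lemma 3. If $v\le\tau^2$ and $\hat T-t\ge z\tau+\bar a$, then Lemma 2(d) gives $F(S)=F(S\setminus i)=R(z)/\tau$. In that case $W_F\ge1+zR(z)$. Applying Markov's inequality and letting $t\downarrow T$, we obtain

$$
\mathrm{pr}(\hat T-T>z\tau+\bar a,\ v\le\tau^2)\le H(z). \tag{S10}
$$

The complement of $S$ is also negatively related. Apply (S10) to it, with probabilities $1-\pi_i$ and outcomes $b_i$. The weighted values are still $a_i$. The estimation error becomes $T-\hat T$, and $v$ becomes $v'=\sum_{i\notin S}a_i^2\pi_i$.

Both $v$ and $v'$ have mean $\sigma^2$. By (S9), both have variance at most $\bar a^2\sigma^2$. Put $\eta=\bar a/\sqrt\varepsilon$ and $\tau=\sigma+\eta/2$. By Chebyshev's inequality, with probability at least $1-2\varepsilon$,

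$$
v'\le\sigma^2+\eta\sigma\le\tau^2,\qquad v\ge\sigma^2-\eta\sigma.
$$

The second inequality implies $\sigma\le\sqrt v+\eta$, so $\tau\le\sqrt v+1.5\eta$. The result follows. ∎

*Proof of Corollary 1.* Choose $\varepsilon_N\to0$ so slowly that the assumption holds with $\varepsilon=\varepsilon_N$. By (S9) and Markov's inequality, the units with $a_i>\varepsilon_N\sigma$ contribute $o_p(\sigma)$ to $\hat T-T$ and $o_p(\sigma^2)$ to $v$. We may therefore set their outcomes to zero.

Then $\bar a=o(\sigma)$, and $v/\sigma^2\to1$ in probability. Apply (3) and Theorem 3 with $z'<z$ and fixed $\varepsilon$. After taking the upper limit, let $z'\uparrow z$ and $\varepsilon\downarrow0$. ∎

*Proof of Proposition 1.* Coverage follows from Theorem 1(a). Put $B=\#\{i:\pi_i<u\}$ and $V=\sum_{\pi_i\ge u}\pi_i^{-1}$. By Markov's inequality and (S9), with probability at least $1-3\eta$ all three of the following hold:

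$$
\sum_{\pi_i<u}D_ia_i\le\frac B\eta,\qquad
\sum_{\pi_i\ge u}D_ia_ib_i\le\frac V\eta,\qquad
\sum_{\pi_i\ge u}(y_i-D_ia_i)\le\sqrt{\frac V\eta} .
$$

On this event, each of $\delta$, $\sqrt v$ and $T-\hat T$ is at most $(B+\sqrt V+u^{-1})/\eta$. Theorem 1(b) bounds $T-\underline T(y)$ by a constant multiple of this quantity. Repeat the argument for $1-y$, add the two bounds, and take $\eta=\beta/6$. ∎

### S.6 Proof of Theorem 4

The substitutions preserve (S1). Thus Lemmas 1 and 2, the nonnegativity assertion of Lemma 3, and Section S.3 apply unchanged. It remains to show that $\mathbb E\,W(t)\le1$ for $t>T$.

Increasing a coordinate from $\xi$ to $\xi'$ multiplies the likelihood by $(1+s\xi')/(1+s\xi)$. This factor is at least one and increases in $s$. Hence $I_0$ and all the ratios $I_k/I_{k-1}$ increase, so $G(X)$ is increasing in $X$.

Condition 1 and induction give $\mathbb E\prod_i(1+sX_i)\le\prod_i\{1+s\,\mathbb E(X_i)\}$. Therefore $\mathbb E\,G(X)\le\mathbb E\,I_0<\infty$. Using Condition 1 again,

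$$
\mathbb E\,W(t)\le1+\sum_i\mathbb E(X_i)\,\mathbb E\,G(X^{(i)})-t\,\mathbb E\,G(X)
\le1-(t-T)\,\mathbb E\,G(X)\le1 .
$$

The argument at the end of Section S.2 completes the proof. ∎
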